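# Understanding the Spectral Bias of Orthogonalized Gradient Descent (Muon) through Layer-wise Decrements

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a wide ReLU network needs on the order of $k^d$ steps to learn frequency $k$ on the sphere $\mathbb S^{d-1}$, whatever the depth. The Muon optimizer replaces the gradient of each layer by its orthogonal polar factor. It has been reported to fit high frequencies much better, but to our knowledge the corresponding law is unknown. We determine this law in the kernel regime by computing how much each layer decreases the cost at each frequency. For $d\ge5$ and at least two hidden layers, Muon without momentum learns frequency $k$ in $\Theta(k^2)$ steps, using a step size independent of $k$. With momentum and decay towards initialization, $O(k^4)$ steps suffice. In contrast, every method whose steps have bounded Euclidean length needs $\Omega(k^{d/2})$ steps, and so does Muon with one hidden layer.

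## 1 Introduction

Neural networks fit the slowly varying part of a target long before its fine details (Rahaman et al., 2019). For wide networks trained by gradient descent, the Neural Tangent Kernel (NTK) makes this spectral bias quantitative. The eigenvalue of the ReLU NTK at frequency $k$ has order $k^{-d}$, so the training time grows like $k^d$. Adding layers changes only the constant (Bietti and Bach, 2021; Chen and Xu, 2021).

This law depends on the optimizer as well as the network. Muon (Jordan et al., 2024) orthogonalizes the update of each weight matrix separately, and experiments indicate that it lets plain ReLU networks fit much finer detail (McGinnis et al., 2025). Does it change the exponent of the spectral bias, and if so, to what? The NTK spectrum cannot answer this, because the Muon update is a nonlinear function of the residual even at infinite width.

Our starting point is the layer-wise analysis of Dandi and Jacot (2021). They split the decrease of the cost under gradient descent into one decrement per layer. They observe that backpropagation differentiates the activation and so amplifies high frequencies, and they compare spectra by comparing power series coefficients.

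We apply this approach to orthogonalized updates. The decrement of a layer becomes a nuclear norm, built from a smooth forward kernel and a rougher backward kernel. For the first and last layers it is $O(k^{-d/2})$. For every layer between them it has order $k^{-2}$, in all dimensions $d\ge5$.

Turning a decrement into a number of steps takes a second argument. Orthogonalized steps do not shrink with the gradient, so the low frequencies keep oscillating. The usual descent inequality controls this oscillation only for step sizes of order $k^{-2}$, and it gives $k^4$ steps. We show that the oscillation occupies few singular directions of the gradient, while the target occupies many. Progress therefore continues at a constant step size, and the number of steps has the sharp order $k^2$.

## 2 Setup and Notation

Inputs are uniform on $\mathbb S^{d-1}$, with $d\ge3$. Integrals, inner products and norms $\|\cdot\|_p$ of functions refer to this probability measure. For matrices and operators, $s_1\ge s_2\ge\cdots$ are the singular values. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

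The network has $L$ hidden layers of width $m$ and activation $\sigma(h)=\max(h,0)$:
$$a_0=x,\qquad h_\ell=W^{(\ell)}a_\ell,\qquad a_{\ell+1}=\sqrt{2/m}\,\sigma(h_\ell),\qquad F(x;W)=W^{(L)}a_L\in\mathbb R .$$
All weights are initialized independently from $\mathcal N(0,1)$. We call the layers $1\le\ell\le L-1$ *inner*. Their matrices are $m\times m$.

For a displacement $U=(U^{(0)},\dots,U^{(L)})$, put $\|U\|_{\rm op}=\max_\ell\|U^{(\ell)}\|_{\rm op}$, and let $\|U\|_F$ be its Euclidean length. Given a target with $\|y\|_\infty\le1$, the centered output and the cost are
$$f_U=F(\cdot\,;W+U)-F(\cdot\,;W),\qquad \mathcal C(U)=\tfrac12\|f_U-y\|_2^2 .$$
Gradients are computed by backpropagation, with $\sigma'(0)=0$.

If $X=P\Sigma Q^\top$ is a reduced singular value decomposition, let $\operatorname{polar}(X)=PQ^\top$. Starting from $U_0=0$, Muon performs
$$V_t^{(\ell)}=\operatorname{polar}\Big(\sum_{s\le t}\beta^{t-s}\,\nabla_\ell\,\mathcal C(U_s)\Big),\qquad U_{t+1}=(1-\eta\lambda)U_t-\eta V_t. \tag{1}$$
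Here $\eta\in(0,1]$ is the step size, $\beta\in[0,1)$ is the momentum, and $\lambda\in[0,1]$ is an optional decay towards initialization. We write $f_t=f_{U_t}$.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $L$. The width tends to infinity with everything else fixed. "With high probability" means with probability tending to one, and $o(1)$ denotes a quantity tending to zero in probability.

## 3 Preliminaries: Forward and Backward Kernels

The gradient of the output is $\nabla_\ell F=b_\ell a_\ell^\top$, where
$$b_L=1,\qquad g_\ell=W^{(\ell+1)\top}b_{\ell+1},\qquad b_\ell=\sqrt{2/m}\;\sigma'(h_\ell)\odot g_\ell .$$
Let $u=\langle x,x'\rangle$ and $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+u(\pi-\arccos u)\big)$. We use two standard facts about initialization (Yang, 2020, Theorem 7.2). First, for fixed $x,x'$, in probability,
$$\langle a_\ell(x),a_\ell(x')\rangle\to A_\ell(u)=\kappa^{\circ\ell}(u),\qquad \langle b_\ell(x),b_\ell(x')\rangle\to B_\ell(u)=\prod_{j=\ell}^{L-1}\kappa'(A_j(u)). \tag{2}$$
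Second, for fixed $x$ and polynomially bounded $\psi$, the average $\frac1m\sum_i\psi(h_{\ell,i},g_{\ell,i})$ converges to the expectation of $\psi$ at two independent standard Gaussians.

We call $A_\ell$ and $B_\ell$ the forward and backward kernels. The NTK is $\kappa_{\rm NTK}(u)=\sum_\ell A_\ell(u)B_\ell(u)$.

The integral operator of a dot-product kernel $\phi$ acts as a scalar $\mu_k(\phi)$ on the spherical harmonics of degree $k$. These form a space of dimension $N(d,k)\asymp(k+1)^{d-2}$. The following estimates are known (Bach, 2017; Bietti and Mairal, 2019; Bietti and Bach, 2021, Section 3.2):
$$\begin{aligned}&\mu_k(\kappa)\asymp(k+1)^{-d-2}\ \ (k\text{ even}),&&\mu_k\big((1+u)\kappa'+\kappa\big)\asymp(k+1)^{-d},\\ &\mu_k(A_\ell)\le C(k+1)^{-d-2},&&\mu_k(\kappa_{\rm NTK})\le C(k+1)^{-d}.\end{aligned}\tag{3}$$

Let $\Pi_K$ be the projection onto degrees at most $K$, with $\Pi_{-1}=0$ and $\Pi_K^\perp=I-\Pi_K$. We also use smooth cutoffs $\mathcal V_K$ (Dai and Xu, 2013, Section 2.6). The operator $\mathcal V_K$ multiplies each degree by a number in $[0,1]$, equal to $1$ up to degree $K$ and to $0$ from degree $2K$ on. It satisfies $\|\mathcal V_Kw\|_\infty\le C_0\|w\|_\infty$, where $C_0$ depends only on $d$.

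## 4 Related Work

The dependence of training time on frequency was studied by Basri et al. (2019) and Bietti and Mairal (2019). Bietti and Bach (2021) and Chen and Xu (2021) showed that depth does not change its exponent. Holzmüller and Schölpple (2026) extended this to many activations. Wojtowytsch and E (2020) proved a curse of dimensionality in training time for Lipschitz targets in the mean-field regime. These works, like that of Dandi and Jacot (2021), concern Euclidean gradients. The bias can be removed by preconditioning with the spectrum of the kernel matrix (Geifman et al., 2024). Muon uses only the gradient of each layer.

Steepest descent in the operator norm goes back to Carlson et al. (2015); see also Bernstein and Newhouse (2024). General convergence results, such as the conditional gradient analysis of Pethick et al. (2025), are expressed through smoothness constants and radii. They do not say how these depend on frequency.

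More even learning of principal components has been proved for linear and bilinear models (Vasudeva et al., 2025), and more even learning of rare classes for associative memories (Wang et al., 2025). Closest to our decrements is the work of Davis and Drusvyatskiy (2025). Their layer-wise criterion for a spectral step to help involves the ratio of the nuclear and Frobenius norms of the gradient. Theorem 1 shows how this ratio grows with frequency in a deep ReLU network.

Two ingredients have classical precedents. Singular values of a multiplication operator placed between smoothing operators were studied by Birman and Solomyak (1977). The corrected cost in Section 5.6 is modeled on the energies used for period-two behavior of threshold networks (Goles-Chacc et al., 1985). We prove the versions we need.

## 5 Analysis

### 5.1 Layer-wise Decrements

For a bounded residual $r$, define at initialization
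$$\widehat G_\ell(r)=\int r(x)\,b_\ell(x)a_\ell(x)^\top dx,\qquad (JU)(x)=\sum_\ell b_\ell(x)^\top U^{(\ell)}a_\ell(x).$$
Thus $J$ is the linearized network, and $\langle JU,r\rangle=\sum_\ell\langle U^{(\ell)},\widehat G_\ell(r)\rangle$.

To first order, a gradient step in layer $\ell$ lowers the cost by $\eta\|\widehat G_\ell(r)\|_F^2$. This is the decrement of Dandi and Jacot. An orthogonalized step lowers the cost by $\eta\|\widehat G_\ell(r)\|_*$ instead. By duality, the total decrement is
$$\widehat D(r):=\sum_\ell\|\widehat G_\ell(r)\|_*=\max_{\|U\|_{\rm op}\le1}\langle JU,r\rangle. \tag{4}$$

### 5.2 Relation to the Integral Operators

Let $\mathbf A_\ell,\mathbf B_\ell$ be the integral operators of $A_\ell,B_\ell$, and let $M_r$ be multiplication by $r$. The infinite-width counterparts of the gradient and the decrement are
$$G_\ell(r)=\mathbf B_\ell^{1/2}M_r\mathbf A_\ell^{1/2},\qquad D_\ell(r)=\|G_\ell(r)\|_* .$$
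The following lemma connects them to the finite nonlinear network. Its proof is in the Supplementary Material.

**Lemma 1.** *Let $\Gamma=(L+1)6^L$. With high probability, $\|JU\|_\infty\le\Gamma\|U\|_{\rm op}$ for all $U$. For each fixed $R$ and each layer $\ell$:*

1. *Uniformly over $\|U\|_{\rm op}\le R$, we have $\|f_U-JU\|_2=o(1)$ and $\|\nabla_\ell\,\mathcal C(U)-\widehat G_\ell(JU-y)\|_*=o(1)$.*
2. *Uniformly over $\|r\|_\infty\le R$, we have $\sum_i|s_i(\widehat G_\ell(r))-s_i(G_\ell(r))|=o(1)$.*

The Frobenius norm depends only on the pointwise product of the two kernels. In particular, if $\Pi_{k-1}r=0$ with $k\ge1$, then (3) gives
$$\sum_\ell\|G_\ell(r)\|_F^2=\iint r(x)\,\kappa_{\rm NTK}(\langle x,x'\rangle)\,r(x')\,dx\,dx'\le Ck^{-d}\|r\|_2^2. \tag{5}$$
For the nuclear norm we need the two spectra separately.

### 5.3 From Hermite Series to Eigenvalues

The Hermite expansion of the ReLU gives $\kappa(u)=\sum_n\alpha_nu^n$. Here $\alpha_0=1/\pi$, $\alpha_1=1/2$, $\alpha_n\asymp n^{-5/2}$ for even $n\ge2$, and the other coefficients vanish. Differentiating the activation produces the kernel $\kappa'(u)=\sum_nn\alpha_nu^{n-1}$ (Daniely et al., 2016). This factor $n$ is the amplification on which Dandi and Jacot build. They write it as $n^2$, but with orthonormal Hermite polynomials it is $n$.

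Write $\phi\succeq\psi$ if $\phi-\psi$ has nonnegative Taylor coefficients. Each $u^n$ has nonnegative Gegenbauer coefficients. Hence, as in their comparison argument,
$$\phi\succeq\psi\quad\Longrightarrow\quad\mu_k(\phi)\ge\mu_k(\psi)\ \text{ for all }k. \tag{6}$$
Fix an inner layer $\ell$. Since $\kappa\succeq1/\pi+u/2$ and $\kappa'\succeq1/2$, we have
$$A_\ell\succeq2^{-L}\kappa,\qquad \kappa_{\rm NTK}\succeq A_\ell B_\ell\succeq B_\ell/\pi,\qquad B_\ell\succeq2^{-L}\kappa'\circ A_\ell .$$

We next bound the coefficients of $\kappa'\circ A_\ell$ from below. Since $\kappa(1)=\kappa'(1)=1$, the series $A_\ell$ generates a probability law with mean one. Its masses $p_0,p_1$ at $0$ and $1$ are positive. Let $X_j$ be the sum of $j$ independent variables with this law. The coefficient of $u^n$ in $\kappa'\circ A_\ell$ is
$$\sum_j(j+1)\alpha_{j+1}\Pr[X_j=n],$$
which is positive for every $n$.

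By the renewal theorem, $\sum_j\Pr[X_j=n]\to1$. The terms with $j\ge2n$ sum to at most $\Pr[X_{2n}\le n]/(1-p_0)$, which tends to zero by the law of large numbers. Also $\Pr[X_{j+1}=n]\ge p_0\Pr[X_j=n]$. For large $n$, the odd indices $j<2n$ therefore carry total mass at least $p_0/4$. Each of them has weight $(j+1)\alpha_{j+1}\ge cn^{-3/2}$.

The coefficients of $(1+u)\kappa'+\kappa$ are $O(n^{-3/2})$, so $B_\ell\succeq c\big((1+u)\kappa'+\kappa\big)$. Combining these comparisons with (3) and (6) proves the following.

**Lemma 2.** *For each inner layer, $\mu_k(B_\ell)\asymp(k+1)^{-d}$ and $\mu_k(A_\ell)\le C(k+1)^{-d-2}$ for all $k$. For even $k$, also $\mu_k(A_\ell)\ge c(k+1)^{-d-2}$.*

### 5.4 Decrements along Spherical Harmonics

By the addition theorem, the squares of an orthonormal basis of degree $j$ sum to the constant $N(d,j)$. Hence, if $S$ acts as a scalar on each degree and $w$ is bounded,
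$$\|M_wS\|_F=\|w\|_2\|S\|_F,\qquad \operatorname{tr}(M_wS)=\operatorname{tr}(S)\int w. \tag{7}$$
We use the first identity for Hilbert–Schmidt $S$ and the second for $S$ of finite rank.

Fix an inner layer and drop its index. For $k\ge1$, Lemma 2 gives
$$k^{-d/2}\operatorname{tr}(\mathbf A^{1/2}\Pi_k)\asymp k^{-d/2}\sum_{j=1}^kj^{d/2-3}\asymp\omega(k):=\begin{cases}k^{-3/2},&d=3,\\ k^{-2}\log(k+1),&d=4,\\ k^{-2},&d\ge5.\end{cases}$$
Factor $r=|r|^{1/2}\cdot\operatorname{sign}(r)|r|^{1/2}$ and use $\|XY\|_*\le\|X\|_F\|Y\|_F$ together with (7). For every $K\ge-1$, this gives
$$\|\Pi_K^\perp G(r)\Pi_K^\perp\|_*\le\|r\|_1\sqrt{\operatorname{tr}(\mathbf B\Pi_K^\perp)\operatorname{tr}(\mathbf A\Pi_K^\perp)}\le C(K+2)^{-2}\|r\|_1. \tag{8}$$
The two traces have orders $K^{-1}$ and $K^{-3}$, and this is where the dimension cancels.

Suppose that $\Pi_{k-1}r=0$, and let $\Pi=\Pi_K$ with $K=\lfloor(k-1)/2\rfloor$. Products of two polynomials of degree at most $K$ are orthogonal to $r$, so $\Pi G(r)\Pi=0$. By (7),
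$$\|M_r\mathbf A^{1/2}\Pi\|_*\le\|M_r\mathbf A^{1/4}\Pi\|_F\|\mathbf A^{1/4}\Pi\|_F=\|r\|_2\operatorname{tr}(\mathbf A^{1/2}\Pi),$$
and the same holds for $\mathbf B$. Since $\operatorname{tr}(\mathbf B^{1/2}\Pi)\le Ck^{d/2-1}$, we obtain
$$\begin{aligned}\|\Pi^\perp G(r)\Pi\|_*&\le\|\mathbf B^{1/2}\Pi^\perp\|_{\rm op}\operatorname{tr}(\mathbf A^{1/2}\Pi)\|r\|_2\le C\omega(k)\|r\|_2,\\ \|\Pi G(r)\Pi^\perp\|_*&\le\|\mathbf A^{1/2}\Pi^\perp\|_{\rm op}\operatorname{tr}(\mathbf B^{1/2}\Pi)\|r\|_2\le Ck^{-2}\|r\|_2.\end{aligned}$$
The remaining block is bounded by (8). For the first and last layers, $G_\ell(r)$ has rank at most $d$, so (5) bounds its nuclear norm.

Suppose instead that $r$ is a polynomial of degree at most $k$. Then $M_r\mathbf A^{1/2}\Pi_k=(\mathbf B^{-1/2}\Pi_{2k})\,G(r)\,\Pi_k$. Therefore
$$Ck^{d/2}\|G(r)\|_*\ge\|M_r\mathbf A^{1/2}\Pi_k\|_*\ge\operatorname{tr}(M_{|r|}\mathbf A^{1/2}\Pi_k)=\|r\|_1\operatorname{tr}(\mathbf A^{1/2}\Pi_k).$$
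These bounds prove our first theorem.

**Theorem 1.** *Let $k\ge1$ and let $r$ be bounded.*

1. *If $\Pi_{k-1}r=0$, then $D_\ell(r)\le C\omega(k)\|r\|_2$ for every layer. For $\ell\in\{0,L\}$, moreover, $D_\ell(r)\le Ck^{-d/2}\|r\|_2$.*
2. *If $r$ is a polynomial of degree at most $k$, then $D_\ell(r)\ge c\,\omega(k)\|r\|_1$ for every inner layer.*

A standard Gaussian random harmonic satisfies $\mathbb E\|Y\|_1\ge\sqrt{2/\pi}\,\mathbb E\|Y\|_2$. Every degree therefore contains harmonics for which the two bounds match. Along them, for $d\ge5$, each inner layer contributes at least $ck^{d/2-2}$ times as much as the first or last layer.

### 5.5 Separating the Target from the Oscillation

Define the tail of the singular values by
$$\tau_q(X)=\sum_{i>q}s_i(X)=\min_{\operatorname{rank}E\le q}\|X-E\|_* .$$
We keep the same inner layer. The operator $G(r)-\Pi_K^\perp G(r)\Pi_K^\perp$ has rank at most $2\operatorname{rank}\Pi_K$. Take the largest $K\ge-1$ for which this number is at most $q$. Then $q+1\le C(K+2)^{d-1}$, and (8) bounds $\tau_q(G(r))$ from above.

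For a lower bound, let $P$ project onto the even degrees at most $k$, and put $n_k=\operatorname{rank}P\asymp k^{d-1}$. Consider
$$Z=\Pi_{2k}M_rP=(\mathbf B^{-1/2}\Pi_{2k})\,G(r)\,(\mathbf A^{-1/2}P).$$
Lemma 2 gives $s_i(Z)\le Ck^{d+1}s_i(G(r))$.

Let $p$ be a polynomial of degree at most $k$ with $\|p\|_\infty\le1$. Then $PM_p\Pi_{2k}=PM_p$, so (7) yields
$$\|Z\|_*\ge|\operatorname{tr}(PM_pZ)|=n_k|\langle r,p\rangle| .$$
The $q$ largest singular values of $Z$ sum to at most $\sqrt q\,\|Z\|_F\le\sqrt{qn_k}\,\|r\|_2$. Since $n_kk^{-d-1}\asymp k^{-2}$, we have shown the following.

**Lemma 3.** *There is a constant $c_1\in(0,1]$ such that, for every inner layer, bounded $r$, integers $q\ge0$ and $k\ge1$, and polynomial $p$ of degree at most $k$ with $\|p\|_\infty\le1$,*
$$c_1k^{-2}\Big(|\langle r,p\rangle|-\sqrt{q/n_k}\,\|r\|_2\Big)\le\tau_q(G_\ell(r))\le C(q+1)^{-2/(d-1)}\|r\|_1 .$$

Tails are useful because a large perturbation of low rank cannot hide them from the nuclear norm.

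**Lemma 4.** *For matrices $Z,E$ of the same size and every integer $q\ge0$,*
$$\|Z+E\|_*+\|Z-E\|_*-2\|E\|_*\ge\max\{0,\ 2\tau_{2q}(Z)-2\tau_q(E)\}.$$

*Proof.* Nonnegativity is the triangle inequality. Let $P,Q$ project onto the first $q$ left and right singular vectors of $E$. For any $X$, the matrix $PXQ+P^\perp XQ^\perp$ is the average of $X$ and $(2P-I)X(2Q-I)$. Hence
$$\|X\|_*\ge\|PXQ\|_*+\|P^\perp XQ^\perp\|_* .$$
Apply this to $Z\pm E$ and use the triangle inequality in each block:
$$\|Z+E\|_*+\|Z-E\|_*\ge2\|PEQ\|_*+2\|P^\perp ZQ^\perp\|_* .$$
Finally, $\|PEQ\|_*=\|E\|_*-\tau_q(E)$, and $Z-P^\perp ZQ^\perp$ has rank at most $2q$. ∎

### 5.6 Convergence Rate at a Constant Step Size

Consider the iterates (1) of the nonlinear network over a fixed number of steps. By induction, $\|U_t\|_{\rm op}\le\eta t$ and $\lambda\|U_t\|_{\rm op}\le1$, so Lemma 1 applies throughout. Put
$$\gamma=\eta\lambda,\qquad r_t=JU_t-y,\qquad v_t=JV_t,\qquad z_t=\frac{r_t+r_{t+1}}2,\qquad e_t=\frac{r_t-r_{t+1}}2 .$$
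Then
$$2e_t=\gamma(r_t+y)+\eta v_t,\qquad\|e_t\|_\infty\le\Gamma\eta. \tag{9}$$

Let $\beta=0$. By Lemma 1, $\langle v_t,r_t\rangle\ge\widehat D(r_t)-o(1)$. By (4), $\langle v_t,e_t\rangle\le\widehat D(e_t)$. Since $z_t=r_t-e_t$, it follows that
$$2\langle v_t,z_t\rangle\ge2\widehat D(r_t)-2\widehat D(e_t)-o(1)=\widehat D(r_t)-\widehat D(r_{t+1})+S_t-o(1),$$
where
$$S_t=\widehat D(z_t+e_t)+\widehat D(z_t-e_t)-2\widehat D(e_t)\ge0 .$$
We also have the identities
$$\begin{aligned}\|r_t\|_2^2-\|r_{t+1}\|_2^2&=2\gamma\langle r_t+y,z_t\rangle+2\eta\langle v_t,z_t\rangle,\\ 2\langle r_t,z_t\rangle&=2\|z_t\|_2^2+\tfrac12\big(\|r_t\|_2^2-\|r_{t+1}\|_2^2\big).\end{aligned}$$
Define the corrected cost $H_t=(1-\gamma/2)\|r_t\|_2^2-\eta\widehat D(r_t)$. The preceding relations give
$$H_t-H_{t+1}\ge\eta S_t+2\gamma\|z_t\|_2^2+2\gamma\langle y,z_t\rangle-o(1). \tag{10}$$
Unlike the usual descent inequality, (10) has no error term of order $\eta^2$. Since $\widehat D(r)\le\Gamma\|r\|_2$, the corrected cost satisfies
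$$\tfrac14\|r_t\|_2^2-\Gamma^2\eta^2\le H_t\le\|r_t\|_2^2\le2\|z_t\|_2^2+2\Gamma^2\eta^2. \tag{11}$$

We now bound $S_t$ from below. Each layer makes a nonnegative contribution to it, so we may keep a single inner layer. Put
$$\nu=\eta^{(d-1)/(2d+2)},\qquad q=\lfloor\nu^2n_k\rfloor .$$
This choice gives $\eta\le\nu^2$ and $(q+1)^{-2/(d-1)}\eta\le Ck^{-2}\nu^2$. Apply Lemma 4 to $Z=\widehat G_\ell(z_t)$ and $E=\widehat G_\ell(e_t)$. Then pass to the limiting operators by Lemma 1 and use Lemma 3. The result is
$$S_t\ge2c_1k^{-2}\Big(|\langle z_t,p\rangle|-\sqrt2\,\nu\|z_t\|_2-C\nu^2\Big)-o(1). \tag{12}$$
This holds simultaneously for all $k\ge1$ and all $p$ of degree at most $k$ with $\|p\|_\infty\le1$.

Suppose that $0<\lambda\le c_1k^{-2}$, and put $\delta=\|y-p\|_2$. Since $S_t\ge0$, inequality (12) remains true with $\lambda$ in place of $c_1k^{-2}$. Also $\langle y,z_t\rangle\ge-|\langle z_t,p\rangle|-\delta\|z_t\|_2$. Substituting both into (10) gives
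$$\begin{aligned}H_t-H_{t+1}&\ge2\gamma\big(\|z_t\|_2^2-(\delta+\sqrt2\,\nu)\|z_t\|_2-C\nu^2\big)-o(1)\\&\ge\gamma\|z_t\|_2^2-C\gamma(\delta^2+\nu^2)-o(1).\end{aligned}$$
By (11),
$$H_{t+1}\le(1-\gamma/2)H_t+C\gamma(\delta^2+\nu^2)+o(1).$$
We iterate from $H_0\le1$, then use (11) and Lemma 1 once more. This proves the next theorem.

**Theorem 2.** *Let $d\ge3$, $L\ge2$ and $\beta=0$. Let $p$ have degree at most $k$, with $k\ge1$ and $\|p\|_\infty\le1$, and let $0<\lambda\le c_1k^{-2}$. For each $t$, with high probability,*
$$\|f_t-y\|_2^2\le4e^{-\eta\lambda t/2}+C\|y-p\|_2^2+C\eta^{(d-1)/(d+1)} .$$

Take $p=y$ and $\lambda=c_1k^{-2}$. Every target of degree $k$ bounded by one is then learned to any fixed accuracy in $O(k^2)$ steps. The step size depends on the accuracy but not on $k$.

The same order holds without decay, in mean absolute error. Momentum can be included at the price of a smaller step. Both statements are proved in the Supplementary Material.

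**Theorem 3.** *Let $L\ge2$ and $k\ge1$, and let $y$ be a polynomial of degree at most $k$ with $\|y\|_\infty\le1$.*

1. *Let $d\ge5$ and $\beta=\lambda=0$. For each $\epsilon\in(0,1)$ there is $\eta_0=\eta_0(\epsilon,d,L)>0$ with the following property. If $\eta\le\eta_0$, then with high probability some $t\le e^{C/\epsilon^2}k^2/\eta$ satisfies $\|f_t-y\|_1\le\epsilon$.*
2. *Let $d\ge3$, $\beta\in[0,1)$ and $0<\lambda\le c_1k^{-2}$. For each $t$, with high probability,*
$$\|f_t-y\|_2^2\le e^{-\eta\lambda t}+\frac{C\eta}{\lambda(1-\beta)} .$$

In the second part, taking $\lambda$ and $\eta$ of order $k^{-2}$ gives $O(k^4)$ steps for fixed accuracy and momentum.

### 5.7 Lower Bounds

Let $\theta=\arccos x_1$ and $y_k(x)=\cos k\theta$. This is a polynomial of degree $k$ bounded by one, and $\|y_k\|_2^2\to1/2$. Put
$$K=\lfloor k/20\rfloor,\qquad p=\mathcal V_Ky_k,\qquad w=y_k-p .$$
Then $\Pi_Kw=0$, $\|w\|_2\le1$ and $\|w\|_\infty\le1+C_0$.

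The function $p$ is a polynomial in $\cos\theta$. Hence $\phi(\theta)=p\,\sin^{d-2}\theta$ is an even or odd trigonometric polynomial of degree at most $2K+d$. Integration by parts and Bernstein's inequality in $L^1$ give
$$\Big|\int_0^\pi\phi(\theta)\cos k\theta\,d\theta\Big|\le\frac1k\int_0^\pi|\phi'|\le\frac{2K+d}k\int_0^\pi|\phi| .$$
Since $\|p\|_1\le\|p\|_2\le1$, we get $|\langle y_k,p\rangle|\le(2K+d)/k$. Thus $\langle y_k,w\rangle\ge1/3$ for $k\ge k_0(d)$. With $\epsilon_0=1/(6+6C_0)$, every function $f$ therefore satisfies
$$\|f-y_k\|_1\le\epsilon_0\quad\Longrightarrow\quad\langle f,w\rangle\ge1/6. \tag{13}$$

On the other hand, Lemma 1 together with (4) and Theorem 1, or together with (5), gives
$$\langle f_U,w\rangle\le C\min\big\{\omega(k)\|U\|_{\rm op},\ k^{-d/2}\|U\|_F\big\}+o(1),$$
uniformly on each fixed ball $\|U\|_{\rm op}\le R$. Comparing this with (13) proves the following.

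**Theorem 4.** *Let $d\ge3$, $L\ge1$ and $k\ge k_0(d)$. With high probability, every $U$ with $\|f_U-y_k\|_1\le\epsilon_0$ satisfies*
$$\|U\|_{\rm op}\ge c/\omega(k)\qquad\text{and}\qquad\|U\|_F\ge ck^{d/2}.$$

The iterates (1) always satisfy $\|U_t\|_{\rm op}\le\eta t$. Theorems 3 and 4 therefore give the announced law.

**Corollary 1.** *Let $d\ge5$, $L\ge2$, $\beta=\lambda=0$, $\epsilon\le\epsilon_0$ and $\eta\le\eta_0(\epsilon,d,L)$. For the target $y_k$ with $k\ge k_0(d)$, let $T_k$ be the first step at which $\|f_t-y_k\|_1\le\epsilon$. With high probability,*
$$c\,k^2/\eta\le T_k\le e^{C/\epsilon^2}k^2/\eta .$$

The lower bound also holds for the $L^2$ error and for all $\beta,\lambda$. The order $k^2$ in Theorem 2 is thus sharp for $d\ge5$ as well.

## 6 Examples

### 6.1 A Single Frequency

At infinite width, gradient descent gives $f_t=(I-(I-\eta\mathbf K)^t)y_k$, where $\mathbf K$ is the NTK operator (Jacot et al., 2018). For a stable step size $\eta\le2/\|\mathbf K\|_{\rm op}$, (3) yields $\langle f_t,w\rangle\le C\eta tk^{-d}$. By (13), this recovers the known lower bound of order $k^d$.

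With one hidden layer, $\|U\|_F\le\sqrt{d+1}\,\|U\|_{\rm op}$, so the Euclidean bound of Theorem 4 applies to Muon too. For $d\ge5$, the number of steps needed to learn $\cos k\theta$ to a small fixed error is therefore as follows.

| Method | Hidden layers | Steps |
|---|---|---|
| Gradient descent with a stable step size | $L\ge1$ | $\Omega(k^d)$ |
| Any method with steps of bounded Euclidean length | $L\ge1$ | $\Omega(k^{d/2})$ |
| Muon | $L=1$ | $\Omega(k^{d/2})$ |
| Muon with momentum and decay | $L\ge2$ | $\Omega(k^2)$ and $O(k^4)$ |
| Muon without momentum | $L\ge2$ | $\Theta(k^2)$ |

In particular, the equivalence of deep and shallow ReLU networks in the kernel regime does not extend to Muon.

### 6.2 Lipschitz Targets

Let $y$ be 1-Lipschitz in geodesic distance, with $\|y\|_\infty\le1/2$. By Jackson's theorem on the sphere (Newman and Shapiro, 1964), some polynomial of degree $k$ approximates $y$ uniformly within $C/k$. Apply Theorem 2 with $k\asymp1/\epsilon$, $\lambda=c_1k^{-2}$ and $\eta\asymp\epsilon^{2(d+1)/(d-1)}$. The $L^2$ error falls below $\epsilon$ after
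$$O\big(\epsilon^{-4-4/(d-1)}\log(1/\epsilon)\big)$$
steps. This exponent stays bounded as $d$ grows. Gradient descent needs $\Omega(\epsilon^{-d})$ steps on the same class, as the targets $y_k/k$ show.

## 7 Future Work and Limitations

Our results concern the population cost in the kernel regime, with exact polar factors, and we report no experiments. Practical implementations use minibatches and a few Newton–Schulz iterations, which do not fully amplify very small singular values.

We count steps rather than arithmetic operations. The constants depend on $d$ and $L$, and we do not quantify the width required at a given frequency. The curse of dimensionality is removed from the exponent of the step count only.

The order $k^2$ is proved sharp for $d\ge5$ without momentum. For $d=3,4$, Theorem 2 still improves on gradient descent, but our lower bounds are only $k^{3/2}$ and $k^2/\log k$. With momentum, a gap remains between $k^2$ and $k^4$. Closing it by our method would require a replacement for the corrected cost in (10).

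# Supplementary Material

## A Proof of Lemma 1

Stability under perturbations bounded in operator norm goes back to Allen-Zhu et al. (2019). We give a short qualitative argument.

With high probability, $\|W^{(\ell)}\|_{\rm op}\le3\sqrt m$ for every layer. We work on this event and take $m\ge R^2$. At every input and every $W+U$ with $\|U\|_{\rm op}\le R$, induction gives $\|a_\ell\|\le6^\ell$ and $\|b_\ell\|\le6^{L-\ell}$. This proves the bound on $J$.

**Part 1.** Let $\Delta$ denote the change from $W$ to $W+U$, and let $C_R$ denote constants that may also depend on $R$. We have $\Delta a_0=0$ and
$$\|\Delta h_\ell\|\le6^LR+3\sqrt m\,\|\Delta a_\ell\|,\qquad\|\Delta a_{\ell+1}\|\le\sqrt{2/m}\,\|\Delta h_\ell\| .$$
Hence $\|\Delta h_\ell\|\le C_R$ and $\|\Delta a_\ell\|\le C_R/\sqrt m$. Similarly, $\Delta b_L=0$ and
$$\|\Delta b_\ell\|\le\sqrt{2/m}\,\Big(\|\Delta\sigma'(h_\ell)\odot g_\ell\|+6^LR+3\sqrt m\,\|\Delta b_{\ell+1}\|\Big),$$
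where $g_\ell$ is evaluated at initialization.

Fix $x$ and $\rho>0$. At most $C_R/\rho^2$ coordinates with $|h_{\ell,i}|>\rho$ can change their value of $\sigma'$. Therefore, uniformly in $U$,
$$\frac1m\|\Delta\sigma'(h_\ell)\odot g_\ell\|^2\le\frac1m\sum_ig_{\ell,i}^2\big(\mathbf 1\{|h_{\ell,i}|\le\rho\}+\mathbf 1\{|g_{\ell,i}|>1/\rho\}\big)+\frac{C_R}{\rho^4m} .$$
By Section 3, the average converges to a Gaussian expectation. That expectation tends to zero with $\rho$. Downward induction on $\ell$ now shows that, for each $x$,
$$\xi(x):=\sup_{\|U\|_{\rm op}\le R}\ \max_\ell\big\|\Delta\big(b_\ell(x)a_\ell(x)^\top\big)\big\|_*=o(1).$$
Since $\xi\le2\cdot6^L$, Fubini's theorem and dominated convergence give $\|\xi\|_2=o(1)$.

The map $s\mapsto F(x;W+sU)$ is continuous and piecewise polynomial. Backpropagation gives its derivative outside a finite set, because a preactivation that vanishes on an interval has zero derivative there. Integrating over $s\in[0,1]$ yields
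$$|f_U(x)-JU(x)|\le(L+1)R\,\xi(x).$$
Finally,
$$\|\nabla_\ell\,\mathcal C(U)-\widehat G_\ell(JU-y)\|_*\le6^L\|f_U-JU\|_1+(\Gamma R+1)\|\xi\|_1=o(1).$$

**Part 2.** Drop the layer index. Define maps into $L^2$ by $T_av=\langle v,a(\cdot)\rangle$ and $T_bv=\langle v,b(\cdot)\rangle$. Put $\widehat{\mathbf A}=T_aT_a^*$ and $\widehat{\mathbf B}=T_bT_b^*$. Then $\widehat G(r)=T_b^*M_rT_a$. The polar decompositions of $T_a$ and $T_b$ show that this matrix has the same nonzero singular values as $\widehat{\mathbf B}^{1/2}M_r\widehat{\mathbf A}^{1/2}$.

The kernel of $\widehat{\mathbf A}$ is bounded. By (2), it converges pointwise in probability, including on the diagonal. Thus $\|\widehat{\mathbf A}-\mathbf A\|_F=o(1)$ and $\operatorname{tr}\widehat{\mathbf A}=\operatorname{tr}\mathbf A+o(1)$.

The square roots therefore converge in operator norm, and their Frobenius norms converge. In the Hilbert space of Hilbert–Schmidt operators, this gives weak convergence together with convergence of norms. Hence $\|\widehat{\mathbf A}^{1/2}-\mathbf A^{1/2}\|_F=o(1)$, and the same holds for $\mathbf B$. For $\|r\|_\infty\le R$, it follows that
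$$\|\widehat{\mathbf B}^{1/2}M_r\widehat{\mathbf A}^{1/2}-G(r)\|_*\le R\Big(\|\widehat{\mathbf B}^{1/2}-\mathbf B^{1/2}\|_F\|\widehat{\mathbf A}^{1/2}\|_F+\|\mathbf B^{1/2}\|_F\|\widehat{\mathbf A}^{1/2}-\mathbf A^{1/2}\|_F\Big)=o(1).$$
Mirsky's inequality, $\sum_i|s_i(X)-s_i(Y)|\le\|X-Y\|_*$, completes the proof. ∎

## B Full Proof of Theorem 3

We use the notation of Section 5.6.

**Part 1.** Here $\gamma=0$. Put $t_0=\lceil k^2/\eta\rceil$, and fix $T\ge t_0$ independent of $m$. Sum (10), using $S_t\ge0$, $H_0\le1$ and (11). With high probability,
$$\max_{t\le T}\|z_t\|_2\le C,\qquad\eta\sum_{t\le T}S_t\le C, \tag{14}$$
where $C$ does not depend on $T$.

Suppose that $\|f_t-y\|_1>\epsilon$ for all $t_0\le t\le T$. For such a $t$, set
$$K=\big\lceil\sqrt{\Lambda\eta t/\epsilon}\,\big\rceil,\qquad\zeta=\operatorname{sign}(z_t),\qquad w=\zeta-\mathcal V_K\zeta,$$
where the constant $\Lambda\ge1$ is chosen below. Then $K\ge k$ and $K^2\le4\Lambda\eta t/\epsilon$. Moreover $\Pi_Kw=0$, $\|w\|_2\le1$ and $\|w\|_\infty\le1+C_0$. In particular, $\langle y,w\rangle=0$.

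We have $z_t=J\bar U-y$, where $\bar U=(U_t+U_{t+1})/2$ satisfies $\|\bar U\|_{\rm op}\le2\eta t$. Since $d\ge5$, (4), Lemma 1 and Theorem 1 give
$$|\langle z_t,w\rangle|\le2\eta t\,\widehat D(w)\le C\eta tK^{-2}+o(1)\le\epsilon/4+o(1),$$
once $\Lambda=\Lambda(d,L)$ is large enough. By (9) and Lemma 1, $\|z_t\|_1\ge\epsilon-\Gamma\eta-o(1)$. If $\Gamma\eta\le\epsilon/4$, then
$$\langle z_t,\mathcal V_K\zeta\rangle=\|z_t\|_1-\langle z_t,w\rangle\ge\epsilon/2-o(1).$$

Apply (12) with degree $2K$ and $p=\mathcal V_K\zeta/C_0$. By (14), we can choose $\eta_0(\epsilon,d,L)$ so small that $\sqrt2\,\nu\|z_t\|_2+C\nu^2\le\epsilon/(4C_0)$. This gives
$$\eta S_t\ge c\,\eta\,\epsilon K^{-2}-o(1)\ge c\,\epsilon^2/t-o(1).$$
Summing over $t_0\le t\le T$ and using (14), we obtain $c\,\epsilon^2\log(T/t_0)\le C+o(1)$. This fails for $T=\lceil t_0e^{C'/\epsilon^2}\rceil$ when $C'=C'(d,L)$ is large enough. Hence, with high probability, some $t\le T$ has $\|f_t-y\|_1\le\epsilon$.

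**Part 2.** This is the standard conditional gradient argument, with Lemma 3 supplying the dependence on frequency. Let $\bar r_t$ be the average of $r_0,\dots,r_t$ with weights proportional to $\beta^{t-s}$. The mean lag of these weights is at most $1/(1-\beta)$. By (9),
$$\|\bar r_t-r_t\|_\infty\le2\Gamma\eta/(1-\beta).$$
The polar factor is unchanged by positive scaling, so Lemma 1 gives $\langle v_t,\bar r_t\rangle\ge\widehat D(\bar r_t)-o(1)$. Both $\langle v_t,\cdot\rangle$ and $\widehat D$ are $\Gamma$-Lipschitz on $L^2$. Using Lemma 1 again, and Lemma 3 with $q=0$ and $p=y$, we obtain
$$\langle v_t,r_t\rangle\ge\widehat D(r_t)-\frac{C\eta}{1-\beta}-o(1)\ge\lambda|\langle r_t,y\rangle|-\frac{C\eta}{1-\beta}-o(1).$$
By (9),
$$\begin{aligned}\|r_{t+1}\|_2^2&=(1-2\gamma)\|r_t\|_2^2-2\gamma\langle y,r_t\rangle-2\eta\langle v_t,r_t\rangle+4\|e_t\|_2^2\\&\le(1-\gamma)\|r_t\|_2^2+\frac{C\eta^2}{1-\beta}+o(1).\end{aligned}$$
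Iterating from $\|r_0\|_2\le1$ and applying Lemma 1 proves the claim. ∎
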